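\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Proj}{\mathcal{P}}

\begin{document}

\title{Retractions by Alternating Projections\\ beyond Clean Intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, He and Huang proved that the limit $\psi(x,\eta)$ of alternating projections started at $x+\eta$ is a retraction on $\M=\M_1\cap\M_2$ when two $C^{2,1}$ manifolds intersect cleanly, and that it is of second order for $C^{3,1}$ manifolds. We remove the intersection hypothesis for subanalytic manifolds, which include all real-analytic and semialgebraic ones. However the manifolds meet, exact and inexact alternating projections satisfy $\psi(x,\eta)=\Proj_\M(x+\eta)+O(\|\eta\|^4)$ on an open dense subset of $\M$. Thus the first- and second-order retraction conditions hold even when the convergence is sublinear. For a tangential intersection of constant order that has codimension one in $\M_1$, the map $\psi$ is a $C^\infty$ second-order retraction. In codimension two it can fail any prescribed H\"older condition. For clean intersections we find the optimal regularity: $C^p$ manifolds give a $C^{p-1}$ retraction for every $p\ge2$, with no Lipschitz or H\"older assumption. This also holds for NewtonSLRA and for a quadratically convergent extension of it that does not need transversality.
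\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020):} 65K10 $\cdot$ 58C05 $\cdot$ 32B20 $\cdot$ 90C26.\\
\textbf{Keywords:} second-order retraction; alternating projections; tangential intersection; clean intersection; subanalytic manifold.

\section{Introduction}

The method of alternating projections (APM) looks for a common point of two sets by projecting onto each in turn. On smooth manifolds it converges locally at a linear rate under transversality \cite{LM}, clean intersection \cite{AC} or intrinsic transversality \cite{DIL}. The last two conditions are now known to be equivalent \cite{YGY}. Inexact variants (IAPM) are studied in \cite{DL}, and the Newton-type scheme NewtonSLRA in \cite{SS}. When subanalytic manifolds meet tangentially, APM still converges, but in general only sublinearly \cite{NR}.

Riemannian optimization on the intersection requires more than convergence. A step from $x$ in a tangent direction $\eta$ has to be returned to the intersection by a \emph{retraction} \cite{AM}, so one must know where the limit lies and how it depends on $(x,\eta)$. Chen, He and Huang \cite{CHH} showed that, at a clean intersection, the limit is a $C^1$ retraction for $C^{2,1}$ manifolds and a $C^2$ second-order retraction for $C^{3,1}$ manifolds. They obtained the latter conclusion for NewtonSLRA under transversality. Zheng and Chen treated a linearly convergent regularization of NewtonSLRA \cite[Appendix B]{ZC1}. In \cite{ZC2} they extended the theory to maps with a spectrally stable normal block, and weakened Lipschitz continuity of the top derivative to H\"older continuity.

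These results all rest on a linear contraction normal to the intersection, which for APM is equivalent to clean intersection. Cleanness can fail at every point, even for algebraic manifolds. For instance, the orthogonal group and the hyperplane $\{X_{11}=1\}$ are tangent along their whole intersection. We ask what remains true in such cases, and how much smoothness is needed in the clean case.

\paragraph{Problem setting.}
Let $\M_1,\M_2\subset\R^n$ be embedded $C^p$ submanifolds, $p\ge2$, and let $\M=\M_1\cap\M_2$. We allow $p=\infty$ and $p=\omega$ (real analytic), in which case $p-1$ means $p$. Given a one-step map $\varphi$, such as $\Proj_{\M_1}\circ\Proj_{\M_2}$, we set
\begin{equation}\label{eq:psi}
\Psi(z):=\lim_{k\to\infty}\varphi^k(z),\qquad \psi(x,\eta):=\Psi(x+\eta)\quad(x\in\M,\ \eta\in\T_x\M).
\end{equation}

\begin{theorem}[Informal]\label{thm:main}
Let $\M_1,\M_2$ be as above.
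\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item Suppose that $\M_1,\M_2$ are subanalytic, with no hypothesis on how they meet. Near every point of an open dense subset of $\M$, the set $\M$ is a manifold, and APM and every IAPM with quadratic projection errors satisfy
\begin{equation}\label{eq:four}
\psi(x,\eta)=\Proj_\M(x+\eta)+O(\|\eta\|^4).
\end{equation}
Hence $\psi$ satisfies the first- and second-order retraction conditions. It is continuous if $\varphi$ is. Without subanalyticity, the same holds wherever the intersection is clean or has constant contact order.
\item If $C^\infty$ manifolds have constant contact order, $\dim\M_1=\dim\M+1$, and the method in (i) is $C^\infty$, then $\psi$ is a $C^\infty$ second-order retraction.
\item If the intersection is clean, then APM, its linearized variants, and a quadratically convergent Newton map induce $C^{p-1}$ retractions. They satisfy \eqref{eq:four} and are of second order when $p\ge3$. The Newton map is NewtonSLRA if $\M_1$ is affine and the intersection is transversal.
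\end{enumerate}
\end{theorem}

Part (i) is Theorem~\ref{thm:expansion} together with Propositions~\ref{prop:contact} and~\ref{prop:generic}. Parts (ii) and (iii) are Theorems~\ref{thm:codim1} and~\ref{thm:clean}. Part (i) does not assert that $\psi$ is $C^1$, as the classical definition of a retraction requires. That assertion is false: for each $\beta\in(0,1]$ we give analytic manifolds for which no map $\psi(x,\cdot)$ is $\beta$-H\"older near $0$. Further examples show that the exceptional set and the quadratic error bound in (i) are needed, and that $C^{p-1}$ in (iii) is optimal.

The main obstacle in (i) is the absence of a contraction. The usual \L{}ojasiewicz argument bounds the length of an orbit by a possibly small power of its initial distance to $\M$. This does not give even $\psi(x,\eta)=x+\eta+o(\|\eta\|)$. We prove that the length is \emph{linear} in that distance and that the drift along $\M$ is \emph{quadratic}. The proof couples a discrete version of the length bound of D'Acunto and Kurdyka \cite{DK} with gradient inequalities from stratification theory \cite{KP,Loi}. For (iii), the key observation is that the roughest term in the top derivative of a projection is multiplied by a function that vanishes on the manifold.

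\paragraph{Outline of this paper.}
Section~\ref{sec:prelim} fixes notation and states the facts we quote. Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:frame} proves (i), and Section~\ref{sec:reg} proves (iii) and (ii). Section~\ref{sec:ex} contains the examples.

\section{Notations and Background}\label{sec:prelim}

\textbf{Notations.}
We write $d_S$ and $\Proj_S$ for the distance to and the projection onto a set $S$, and $\B(a,\rho)$, $\overline\B(a,\rho)$ for open and closed balls. For $x\in\M_i$, the orthogonal projectors onto $\T_x\M_i$ and $\N_x\M_i$ are $P^i_x$ and $Q^i_x$. Where $\M$ is a manifold, $P_x$ and $Q_x$ are its tangent and normal projectors, and
\[
\pi:=\Proj_\M,\qquad \nu(z):=z-\pi(z),\qquad d(z):=\|\nu(z)\|.
\]
Since $\T_x\M\subset\T_x\M_i$, we always have $P_xP^i_x=P_x$. All statements are local near a point $\bar x\in\M$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, are uniform near $\bar x$ and may change from line to line.

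\subsection{Projections onto submanifolds}

Let $S$ be a $C^p$ submanifold containing $\bar x$. Near $\bar x$, the projection $\Proj_S$ is single-valued and $C^{p-1}$ \cite{LM,AM}, the map $x\mapsto\Proj_{\T_xS}$ is $C^{p-1}$, and
\begin{equation}\label{eq:chord}
\|\Proj_{\N_xS}(x'-x)\|\le C\|x'-x\|^2\qquad(x,x'\in S).
\end{equation}

\begin{lemma}\label{lem:proj}
For $x\in S$ and $z,z'\in\R^n$, all near $\bar x$,
\[
\|\Proj_S(z')-\Proj_S(z)-\Proj_{\T_xS}(z'-z)\|\le C\big(\|z-x\|+\|z'-x\|\big)\|z'-z\|.
\]
\end{lemma}

\begin{proof}
Put $a=\Proj_S(z)$, $a'=\Proj_S(z')$ and $T_a=\Proj_{\T_aS}$. From $T_a(z-a)=T_{a'}(z'-a')=0$ we get
\[
a'-a-T_a(z'-z)=(I-T_a)(a'-a)+(T_{a'}-T_a)(z'-a').
\]
Now use \eqref{eq:chord}, $\|a'-a\|\le C\|z'-z\|$, $\|z'-a'\|\le\|z'-x\|$ and $\|T_a-T_x\|\le C\|z-x\|$.
\end{proof}

We measure infeasibility by $f:=\frac12d_{\M_2}^2$, whose gradient is $\nabla f(z)=z-\Proj_{\M_2}(z)$. Its Riemannian gradient on $\M_1$ is the locally Lipschitz vector field
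\[
g(z):=P^1_z\nabla f(z),\qquad z\in\M_1 .
\]
Note that $\|g\|\le d_{\M_2}\le d$ and $f\le d^2/2$.

\subsection{Clean and tangential intersections}

\begin{definition}
The manifolds intersect \emph{cleanly} at $\bar x$ if, near $\bar x$, $\M$ is a $C^p$ submanifold and $\T_x\M=\T_x\M_1\cap\T_x\M_2$. They have \emph{constant contact order} $\ell\in\{1,2,\dots\}$ at $\bar x$ if $\M_1,\M_2,\M$ are $C^\infty$ submanifolds near $\bar x$ and $d_{\M_2}(z)\asymp d(z)^\ell$ for $z\in\M_1$ near $\bar x$.
\end{definition}

Evaluating the two distances along curves in $\M_1$ shows that $\ell=1$ implies clean intersection, whereas $\ell\ge2$ implies $\T_x\M_1\subset\T_x\M_2$. In the second case the intersection is clean at no nearby point, unless $\M=\M_1$ locally.

\subsection{Retraction}

A \emph{retraction} on a $C^p$ manifold $\M$ is a $C^{p-1}$ map $\psi$ into $\M$, defined near $(\bar x,0)$ in $\T\M$, such that each curve $c(t)=\psi(x,t\eta)$ has $c(0)=x$ and $\dot c(0)=\eta$. For $p\ge3$ it is of \emph{second order} if also $P_x\ddot c(0)=0$ \cite{AM}. The conditions on $c$ follow from the uniform estimates
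\begin{align}
\psi(x,\eta)-x-\eta&=O(\|\eta\|^2),\tag{R1}\label{R1}\\
P_x\big(\psi(x,\eta)-x-\eta\big)&=O(\|\eta\|^3).\tag{R2}\label{R2}
\end{align}
We call these the first- and second-order retraction conditions. They make sense without differentiability.

\subsection{Subanalytic sets}

We call a manifold \emph{subanalytic} if its intersection with some closed ball around each of its points is subanalytic. Real-analytic and semialgebraic manifolds are examples. \emph{Definable} means globally subanalytic. Bounded subanalytic sets are definable, and definability is preserved by first-order formulas. Thus $f$, $g$, $d$ and $\pi$ are locally definable when $\M_1,\M_2$ are subanalytic.

\begin{fact}[see \cite{vdDM}]\label{fact:omin}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item A definable family of nonempty sets has a definable selection.
\item A definable map of one variable is $C^1$ off a finite set, and only finitely many of its fibers are infinite.
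\item The finite members of a definable family of sets have bounded cardinality.
\item The points near which a definable set is an analytic submanifold are dense in it.
\item A definable $C^1$ function on a definable $C^1$ manifold has finitely many critical values.
\end{enumerate}
\end{fact}

\begin{fact}[Puiseux theorem with parameters {\cite{Paw}, \cite[Section 1.8]{Val}}]\label{fact:puiseux}
Let $\mathcal O\subset\R^m$ be open and let $\Theta:\mathcal O\times(0,\varepsilon)\to\R^N$ be bounded and definable. There are an integer $q\ge1$ and a definable set $Z$ with $\dim Z<m$ such that, for each $s_0\in\mathcal O\setminus Z$, the map $\Theta(s,\tau^q)$ coincides for $\tau>0$ and $(s,\tau)$ near $(s_0,0)$ with a map analytic near $(s_0,0)$.
\end{fact}

\section{Alternating-projection-type algorithms}\label{sec:alg}

Table~\ref{tab} compares the known retraction results for APM with ours. We now specify the algorithms covered.

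\begin{table}[ht]
\centering\small
\caption{Properties of the limiting map of APM.}\label{tab}
\begin{tabular}{llll}
\toprule
Reference & Intersection & Manifolds & Conclusion\\
\midrule
\cite{CHH} & clean & $C^{2,1}$; $C^{3,1}$ & $C^1$; $C^2$ and second order\\
\cite{ZC2} & clean & $C^{2,\alpha}$; $C^{3,\alpha}$ & $C^1$; $C^2$ and \eqref{eq:four}\\
\midrule
Theorem \ref{thm:main}(i) & arbitrary & $C^2$, subanalytic & $C^0$ and \eqref{eq:four} on an open dense set\\
Theorem \ref{thm:main}(i) & constant order & $C^\infty$ & $C^0$ and \eqref{eq:four}\\
Theorem \ref{thm:main}(ii) & constant order, codim.\ 1 & $C^\infty$ & $C^\infty$ and \eqref{eq:four}\\
Theorem \ref{thm:main}(iii) & clean & $C^p$, $p\ge2$ & $C^{p-1}$ and \eqref{eq:four}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Exact and inexact alternating projections}

\begin{definition}\label{def:seq}
Let $\kappa\ge0$. A sequence $(x_k)_{k\ge0}$ is a \emph{$\kappa$-sequence} if, for each $k\ge0$, we have $x_{k+1}\in\M_1$ and there is $y_k\in\R^n$ with
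\begin{equation}\label{eq:inexact}
\|y_k-\Proj_{\M_2}(x_k)\|\le\kappa\,d_{\M_2}(x_k)^2,\qquad
\|x_{k+1}-\Proj_{\M_1}(y_k)\|\le\kappa\,d_{\M_1}(y_k)^2 .
\end{equation}
A map $\varphi=\phi_1\circ\phi_2$ is an \emph{IAPM with quadratic errors} if $\phi_1$ takes values in $\M_1$ and $\|\phi_i-\Proj_{\M_i}\|\le\kappa\,d_{\M_i}^2$ near $\bar x$ for $i=1,2$.
\end{definition}

APM is the case $\kappa=0$. If $H_i$ is a $C^p$ local defining function of $\M_i$, the \emph{linearized projection}
\begin{equation}\label{eq:lin}
z\mapsto z-\D H_i(z)^\top\big(\D H_i(z)\D H_i(z)^\top\big)^{-1}H_i(z)
\end{equation}
differs from $\Proj_{\M_i}$ by $O(d_{\M_i}^2)$ \cite{DL}, so it can serve as $\phi_2$. A $\kappa$-sequence need not come from a fixed map. It may, for example, switch adaptively between exact and linearized steps.

\subsection{NewtonSLRA and a rank-truncated extension}

Assume a clean intersection with $m=\dim\M$. Write $z^{i}=\Proj_{\M_i}(z)$ and define
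\begin{equation}\label{eq:newton}
G(z):=\begin{pmatrix}Q^1_{z^1}\\[2pt] Q^2_{z^2}\end{pmatrix},\qquad
\varphi_{\rm N}(z):=z-G(z)^\dagger_{n-m}\begin{pmatrix}z-z^1\\ z-z^2\end{pmatrix}.
\end{equation}
Here $G^\dagger_{n-m}$ is the pseudoinverse of the best rank-$(n-m)$ approximation of $G$. The truncation is borrowed from Zeng's Newton method for nonisolated solutions \cite{Zeng}, and it requires knowing $m$.

For $x\in\M$, cleanness gives $\ker G(x)=\T_x\M$, so $G(x)$ has rank $n-m$. For $G$ near $G(\bar x)$ we therefore have $G^\dagger_{n-m}=\zeta(G^\top G)G^\top$, where $\zeta(t)=0$ near $0$ and $\zeta(t)=1/t$ near the nonzero eigenvalues of $G(\bar x)^\top G(\bar x)$. By the holomorphic functional calculus this is analytic in $G$. Hence $z\mapsto G(z)^\dagger_{n-m}$ is $C^{p-1}$.

Under transversality the range of $G(z)$ is $\N_{z^1}\M_1\times\N_{z^2}\M_2$, of dimension $n-m$. Nothing is then truncated, and $\varphi_{\rm N}(z)$ is the projection of $z$ onto $(z^1+\T_{z^1}\M_1)\cap(z^2+\T_{z^2}\M_2)$. For affine $\M_1$ this is the NewtonSLRA step of \cite{SS}.

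\section{A Framework for Limiting Retractions without Contraction}\label{sec:frame}

We first state gradient inequalities that replace clean intersection. We derive \eqref{eq:four} from them in Subsections~\ref{sub:step}--\ref{sub:second}, and verify them in Subsections~\ref{sub:contact} and~\ref{sub:generic}. Throughout, $\Delta_k:=x_{k+1}-x_k$.

\subsection{Regularity assumption and one-step estimates}\label{sub:step}

\begin{assumption}\label{ass}
The sets $\M_1,\M_2,\M$ are $C^2$ submanifolds near $\bar x$, and all $z\in\M_1$ near $\bar x$ satisfy
\begin{equation}\label{eq:A}
f(z)+\|P_{\pi(z)}g(z)\|\le C\,d(z)\|g(z)\|.
\end{equation}
Moreover, one of the following holds.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\langle g(z),\nu(z)\rangle\ge c\,d(z)\|g(z)\|$ for all such $z$.
\item $\M_1,\M_2$ are subanalytic, and there is $\alpha\in(0,1]$ with $\langle g(z),\nu(z)\rangle\ge-C\,d(z)^{1+\alpha}\|g(z)\|$ for all such $z$.
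\end{enumerate}
\end{assumption}

In case (b) the direction $-g$ need not point towards $\M$. We use the Lyapunov function
\[
V:=d^2+4f,\qquad\text{which satisfies}\qquad d^2\le V\le3d^2 .
\]

\begin{lemma}\label{lem:step}
Let Assumption~\ref{ass} hold and fix $\kappa$. Let $z\in\M_1$ be near $\bar x$, let $z^+$ follow $z$ in a $\kappa$-sequence, and put $\Delta=z^+-z$. With $d,g,\nu$ evaluated at $z$,
\begin{gather}
\|\Delta+g\|\le Cd\|g\|,\qquad \tfrac12\|g\|\le\|\Delta\|\le2\|g\|\le2d,\label{eq:s1}\\
\|\Delta\|^2\le4\big(f(z)-f(z^+)\big),\label{eq:s2}\\
\|\pi(z^+)-\pi(z)\|\le Cd\|\Delta\|,\label{eq:s3}\\
V(z^+)\le V(z)-2\langle g,\nu\rangle+Cd^2\|\Delta\|.\label{eq:s4}
\end{gather}
\end{lemma}

\begin{proof}
Let $y$ be the intermediate point in \eqref{eq:inexact}. Then $y-z=-\nabla f(z)+O(f(z))$, and $d_{\M_1}(y)^2\le\|y-z\|^2=O(f(z))$. Lemma~\ref{lem:proj} for $\M_1$, with base point $z$, gives
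\[
\Delta=P^1_z(y-z)+O(f(z))=-g+O(f(z)).
\]
Now \eqref{eq:s1} follows from \eqref{eq:A}. Next,
\[
f(z^+)\le\tfrac12\|z^+-\Proj_{\M_2}(z)\|^2=f(z)+\langle\nabla f(z),\Delta\rangle+\tfrac12\|\Delta\|^2 .
\]
By \eqref{eq:s1} and \eqref{eq:chord},
\[
\langle\nabla f(z),\Delta\rangle=\langle g,\Delta\rangle+\langle\nabla f(z),Q^1_z\Delta\rangle=-\|\Delta\|^2+O(d\|\Delta\|^2).
\]
This proves \eqref{eq:s2}. Lemma~\ref{lem:proj} for $\M$, with base point $\pi(z)$, gives $\pi(z^+)-\pi(z)=P_{\pi(z)}\Delta+O(d\|\Delta\|)$. Then \eqref{eq:s3} follows from \eqref{eq:s1} and \eqref{eq:A}. Finally,
\[
d(z^+)^2\le\|\nu+\Delta\|^2=d^2+2\langle\nu,\Delta\rangle+\|\Delta\|^2 ,
\]
and inserting \eqref{eq:s1} and \eqref{eq:s2} gives \eqref{eq:s4}.
\end{proof}

\subsection{A uniform bound for the length}

D'Acunto and Kurdyka \cite{DK} bound the length of a gradient trajectory by that of a curve which minimizes the gradient norm on each level set. The next lemma transfers their argument to $\kappa$-sequences.

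\begin{lemma}\label{lem:length}
Let Assumption~\ref{ass} hold with (b), and fix $\kappa$. There are $\delta_0,\Lambda>0$ with the following property. If consecutive terms $x_1,\dots,x_{N+1}$ of a $\kappa$-sequence lie in $\M_1\cap\overline\B(a,\rho)$, and $\overline\B(a,5\rho)\subset\B(\bar x,\delta_0)$, then
\[
\sum_{k=1}^N\|\Delta_k\|\le\Lambda\rho .
\]
\end{lemma}

\begin{proof}
Choose $\delta_0$ so that, on $\overline\B(\bar x,\delta_0)$, Lemma~\ref{lem:step} holds, $\M_1$ is closed, $g$ is Lipschitz and all the data are definable. Let $K=\M_1\cap\overline\B(a,5\rho)$ and
\[
\mu(t):=\min\{\|g(z)\|:z\in K,\ f(z)=t\},\qquad t\in f(K).
\]

\textbf{Step 1: an integral bound.}
By Fact~\ref{fact:omin}(a), a minimizer $\theta(t)$ can be chosen definably in $(a,\rho,t)$. For fixed $(a,\rho)$, the curve $\theta$ is injective and is $C^1$ off a finite set. Differentiating $f(\theta(t))=t$ gives $1=\langle g(\theta),\theta'\rangle\le\mu\|\theta'\|$. By Fact~\ref{fact:omin}(b), in each direction all but finitely many hyperplanes meet the curve in a finite set. By Fact~\ref{fact:omin}(c), these finite sets have a cardinality bound independent of $a$, $\rho$ and the hyperplane. The curve lies in a ball of radius $5\rho$, so the Cauchy--Crofton formula yields
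\[
\int_{f(K)}\frac{\mathrm dt}{\mu(t)}\le\int_{f(K)}\|\theta'(t)\|\,\mathrm dt\le C\rho .
\]

\textbf{Step 2: comparison with the steps.}
Suppose $\Delta_k\ne0$. The path $\tau\mapsto\Proj_{\M_1}(x_k+\tau\Delta_k)$, $0\le\tau\le1$, joins $x_k$ to $x_{k+1}$ and stays within $2\|\Delta_k\|\le4\rho$ of $x_k$. So it lies in $K$. By \eqref{eq:s1} and the Lipschitz continuity of $g$, we have $\|g\|\le C\|\Delta_k\|$ along it. The function $f$ takes every value of $[f(x_{k+1}),f(x_k)]$ on this path, so $\mu\le C\|\Delta_k\|$ on that interval. By \eqref{eq:s2},
\[
\int_{f(x_{k+1})}^{f(x_k)}\frac{\mathrm dt}{\mu(t)}\ge\frac{\|\Delta_k\|^2/4}{C\|\Delta_k\|}=c\|\Delta_k\| .
\]
These intervals have disjoint interiors. Summing over $k$ and using Step 1 completes the proof.
\end{proof}

\subsection{Convergence and second-order approximation}\label{sub:second}

\begin{proposition}\label{prop:limit}
Let Assumption~\ref{ass} hold and fix $\kappa$. Every $\kappa$-sequence with $x_0$ near $\bar x$ converges to a point $x^*\in\M$, and
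\begin{equation}\label{eq:limit}
\sum_{k\ge0}\|\Delta_k\|\le C\,d(x_0),\qquad\|x^*-\pi(x_0)\|\le C\,d(x_0)^2 .
\end{equation}
The neighborhood and the constant do not depend on the sequence.
\end{proposition}

\begin{proof}
Write $d_k=d(x_k)$ and $V_k=V(x_k)$.

\textbf{Step 1: the first iterate.}
Let $x=\pi(x_0)$. By \eqref{eq:inexact} and Lemma~\ref{lem:proj}, used twice,
\[
x_1=x+P^1_xP^2_x\nu(x_0)+O(d_0^2).
\]
Since $P_xP^1_xP^2_x\nu(x_0)=P_x\nu(x_0)=0$, the same lemma for $\M$ gives
\begin{equation}\label{eq:first}
d_1\le2d_0,\qquad\|\Delta_0\|\le3d_0,\qquad\|\pi(x_1)-\pi(x_0)\|\le Cd_0^2 .
\end{equation}

\textbf{Step 2: a priori bounds.}
Suppose that $x_1,\dots,x_N\in\B(\bar x,\delta)$, and put
\[
\bar d:=\max_{1\le k\le N}d_k\le\delta,\qquad L:=\sum_{k=1}^N\|\Delta_k\| .
\]
We claim that, for a sufficiently small $\delta$ and a constant $C$, both independent of $N$,
\begin{equation}\label{eq:apriori}
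\bar d\le2d_1,\qquad L\le Cd_1 .
\end{equation}

In case (a), \eqref{eq:s1} and \eqref{eq:s4} give $V_{k+1}\le V_k-c\,d_k\|\Delta_k\|$. Thus $\bar d^2\le V_1\le3d_1^2$. Moreover $\sqrt{V_k}-\sqrt{V_{k+1}}\ge c\|\Delta_k\|$, because $\sqrt{V_k}\le\sqrt3\,d_k$ and $\Delta_k=0$ when $d_k=0$. Summation gives $L\le Cd_1$.

In case (b), let $\rho=\max_{1\le k\le N+1}\|x_k-\pi(x_1)\|$. By \eqref{eq:s1}, $d_{N+1}\le3\bar d$ and $\rho\le5\delta$. So Lemma~\ref{lem:length} applies with $a=\pi(x_1)$ once $27\delta<\delta_0$. By \eqref{eq:s3}, $\rho\le3\bar d+C\delta L$. Hence $L\le\Lambda(3\bar d+C\delta L)$, and for small $\delta$,
\[
L\le6\Lambda\bar d .
\]
On the other hand, (b) and \eqref{eq:s4} give $V_{k+1}\le V_k+Cd_k^{1+\alpha}\|\Delta_k\|$. Summing, we obtain for small $\delta$
\[
\bar d^2\le3d_1^2+C\delta^\alpha\bar d\,L\le3d_1^2+\tfrac14\bar d^2 .
\]
So $\bar d\le2d_1$ and $L\le12\Lambda d_1$, which proves the claim.

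\textbf{Step 3: the limit.}
By \eqref{eq:first} and \eqref{eq:apriori}, $\|x_{N+1}-\bar x\|\le C\|x_0-\bar x\|$. This is less than $\delta$ if $x_0$ is close enough to $\bar x$. By induction, \eqref{eq:apriori} then holds for every $N$. This proves the first bound in \eqref{eq:limit} and the convergence to some $x^*\in\M_1$. By \eqref{eq:s1} we have $g(x^*)=0$, and \eqref{eq:A} then gives $f(x^*)=0$. So $x^*\in\M$. Finally, by \eqref{eq:s3} and \eqref{eq:apriori},
\[
\|x^*-\pi(x_1)\|\le C\sum_{k\ge1}d_k\|\Delta_k\|\le Cd_1^2 .
\]
Together with \eqref{eq:first}, this is the second bound.
\end{proof}

\begin{theorem}\label{thm:expansion}
Let Assumption~\ref{ass} hold and let $\varphi$ be an IAPM with quadratic errors. Then $\psi$ is defined near $(\bar x,0)$ in $\T\M$, takes values in $\M$, and satisfies \eqref{eq:four}, \eqref{R1} and \eqref{R2}. The same estimates hold for the limit of any $\kappa$-sequence started at $x+\eta$. If $\varphi$ is continuous, so is $\psi$.
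\end{theorem}

\begin{proof}
Let $z=x+\eta$. Lemma~\ref{lem:proj} gives $\pi(z)=z+O(\|\eta\|^2)$, that is, $d(z)=O(\|\eta\|^2)$. So \eqref{eq:limit} implies \eqref{eq:four} and \eqref{R1}. It also implies \eqref{R2}, because
\[
P_x\nu(z)=(P_x-P_{\pi(z)})\nu(z)=O(\|\eta\|^3).
\]
For $z$ in a smaller neighborhood of $\bar x$, Proposition~\ref{prop:limit} applies to every tail of the orbit. Thus $\|\Psi(z)-\varphi^k(z)\|\le Cd(\varphi^k(z))$ for all $k$. If $\varphi$ is continuous, it follows that
\[
\limsup_{z'\to z}\|\Psi(z')-\Psi(z)\|\le2Cd(\varphi^k(z)),
\]
and the right side tends to $0$ as $k\to\infty$.
\end{proof}

\begin{remark}
By \eqref{eq:four}, the pullbacks of a smooth cost function by $\psi$ and by the projection retraction differ by $O(\|\eta\|^4)$. So do the corresponding Riemannian Newton updates. The accuracy of second-order models and local quadratic convergence therefore pass from the projection retraction to $\psi$, whether or not $\psi$ is differentiable away from $\eta=0$.
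\end{remark}

\subsection{Verification of the assumption for clean and constant-order contact}\label{sub:contact}

We use adapted coordinates on $\M_1$. Let $x(s)$ parametrize $\M$, and let the columns of $E(s)$ form a $C^1$ orthonormal frame of $\T_{x(s)}\M_1\cap\N_{x(s)}\M$. For $z\in\M_1$, define $(s,w)$ by $\pi(z)=x(s)$ and $w=E(s)^\top\nu(z)$. The differential of this map at $\bar x$ is invertible, so it is a $C^1$ chart. By \eqref{eq:chord}, its inverse $\chi$ satisfies
\begin{equation}\label{eq:chart}
\chi(s,w)=x(s)+E(s)w+O(\|w\|^2),\qquad d(\chi(s,w))\asymp\|w\| .
\end{equation}
If the manifolds are $C^\infty$ or analytic, we choose $E$, and hence $\chi$, in the same class.

\begin{proposition}\label{prop:contact}
Assumption~\ref{ass} holds with (a) if two $C^2$ manifolds intersect cleanly at $\bar x$. It also holds with (a) if the contact order at $\bar x$ is a constant $\ell$, and in that case
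\begin{equation}\label{eq:order}
\|g\|\asymp d^{2\ell-1},\qquad\langle g,\nu\rangle\asymp d^{2\ell}\qquad\text{on $\M_1$ near $\bar x$}.
\end{equation}
\end{proposition}

\begin{proof}
Let $z\in\M_1$ and $x=\pi(z)$. In the clean case, $Q^2_x$ is injective on $\T_x\M_1\cap\N_x\M$, uniformly in $x$ by continuity. This subspace contains $P^1_x\nu=\nu+O(d^2)$, so $\|Q^2_x\nu\|\ge cd$. By Lemma~\ref{lem:proj}, $g=P^1_xQ^2_x\nu+O(d^2)$. Hence
\[
P_xg=O(d^2),\qquad\langle g,\nu\rangle=\|Q^2_x\nu\|^2+O(d^3)\ge cd^2 .
\]
In particular $cd\le\|g\|\le d$, and \eqref{eq:A} and (a) follow.

In the constant-order case, $F=f\circ\chi$ is smooth and $F\asymp\|w\|^{2\ell}$. By Taylor's theorem, $F=\sum_{|\beta|=2\ell}w^\beta u_\beta(s,w)$ with smooth $u_\beta$. Therefore
\[
\D F=O(d^{2\ell-1}),\qquad\partial_sF=O(d^{2\ell}),\qquad\partial_wF[w]=2\ell F+O(d^{2\ell+1}).
\]
We have $\D F=g^\top\D\chi$, $\partial_s\chi=\D x(s)+O(d)$ and $\partial_w\chi[w]=\nu+O(d^2)$. The three estimates thus give, in turn, $g=O(d^{2\ell-1})$, $P_xg=O(d^{2\ell})$ and $\langle g,\nu\rangle=2\ell f+O(d^{2\ell+1})$. These imply \eqref{eq:order}, \eqref{eq:A} and (a).
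\end{proof}

\subsection{Verification of the assumption for subanalytic manifolds}\label{sub:generic}

The bound on $P_{\pi(z)}g$ in \eqref{eq:A} is a form of the strict Thom condition $(w_f)$, whose generic validity is known \cite{KP,Loi}. The bound on $f$ is of Bochnak--\L{}ojasiewicz type, and radial components of gradients are estimated along curves in \cite{KMP}. Following the use of Puiseux expansions in \cite{KP}, we obtain all the inequalities from one computation.

\begin{proposition}\label{prop:generic}
Let $\M_1,\M_2$ be subanalytic $C^2$ submanifolds. Then Assumption~\ref{ass} holds with (b) on an open dense subset of $\M$.
\end{proposition}

\begin{proof}
The assumption is an open condition on $\bar x$. By Fact~\ref{fact:omin}(d), it suffices to work near a point where $\M$ is an analytic manifold. Let $x:\mathcal O\to\M$ be a definable analytic parametrization by a small ball $\mathcal O\subset\R^m$. We show that the assumption holds at $x(s_0)$ for almost every $s_0$. If $m=\dim\M_1$, then $\M_1=\M$ locally and there is nothing to prove. So let $m<\dim\M_1$.

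\textbf{Step 1: selecting the worst points.}
For small $\mathcal O$ and $\varepsilon$, the chart \eqref{eq:chart} shows that the sets
\[
\Sigma(s,t):=\{z\in\M_1:\pi(z)=x(s),\ d(z)=t\},\qquad s\in\mathcal O,\ 0<t<\varepsilon,
\]
are nonempty and compact. On them $f>0$. After shrinking $\varepsilon$, also $g\ne0$ there, by Fact~\ref{fact:omin}(e). Define
\[
R_1:=\frac{f+\|P_{\pi}g\|}{d\,\|g\|},\qquad R_2:=-\frac{\langle g,\nu\rangle}{d\,\|g\|}.
\]
For $i=1,2$, choose definably a maximizer $\gamma_i(s,t)$ of $R_i$ on $\Sigma(s,t)$.

\textbf{Step 2: expansion along a selection.}
Let $\gamma$ be $\gamma_1$ or $\gamma_2$, and write $\gamma(s,t)=x(s)+t\,v(s,t)$ with $\|v\|=1$. Apply Fact~\ref{fact:puiseux} to $(v,f\circ\gamma)$. For $s_0\notin Z$, both maps are analytic in $(s,\tau)$ near $(s_0,0)$, where $\tau=t^{1/q}$. Since $0<f\circ\gamma\le t^2/2$, we can write
\[
f\circ\gamma=\tau^ju(s,\tau),\qquad j\ge1,\quad u\text{ analytic},\quad u(\cdot,0)\not\equiv0 .
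\]
The zero set of $u(\cdot,0)$ is null, and countably many such neighborhoods cover $\mathcal O\setminus Z$. So, for almost every $s_0$, both selections have such a representation with $u(s_0,0)\ne0$. Fix such an $s_0$. Using $t\partial_t=q^{-1}\tau\partial_\tau$, we find near $(s_0,0)$
\begin{alignat*}{2}
\partial_t\gamma&=v+O(t^{1/q}),\qquad&\partial_t(f\circ\gamma)&\ge c\,f(\gamma)/t,\\
\partial_s\gamma&=\D x(s)+O(t),\qquad&\partial_s(f\circ\gamma)&=O(f(\gamma)).
\end{alignat*}

\textbf{Step 3: the inequalities.}
Since $\gamma$ takes values in $\M_1$, we have $\D(f\circ\gamma)=g^\top\D\gamma$, with $g$ evaluated at $\gamma$. The first line above gives
\[
0<c\,f/t\le\langle g,v\rangle+Ct^{1/q}\|g\| .
\]
Thus $f\le Ct\|g\|$ and $R_2(\gamma)\le Ct^{1/q}$. The second line gives
\[
g^\top\D x(s)=O(f)+O(t\|g\|)=O(t\|g\|),
\]
so $R_1(\gamma)\le C$. By the choice of $\gamma_1$ and $\gamma_2$, the bounds $R_1\le C$ and $R_2\le Ct^{\alpha}$ hold on all of $\Sigma(s,t)$, for some $\alpha\in(0,1]$. Every point of $\M_1\setminus\M$ near $x(s_0)$ lies in such a set, and on $\M$ the inequalities are trivial. This proves \eqref{eq:A} and (b).
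\end{proof}

\section{Regularity of the limiting map}\label{sec:reg}

\subsection{\texorpdfstring{$C^r$}{Cr} regularity under normal contraction}

Differentiability of the limit map at an attracting manifold of fixed points is a classical subject \cite{Fal}, and we claim no novelty for the $C^\infty$ and analytic cases of the next proposition. The issue here is the last derivative at finite smoothness. We differentiate the iteration and separate tangent and normal parts, as in \cite{CHH,ZC2}, but under a hypothesis that projections satisfy automatically.

\begin{definition}
Let $1\le r<\infty$. A $C^r$ map $F$ is \emph{$r$-calm along $\M$} if
\[
\|\D^rF(z)-\D^rF(x)\|\le C\|z-x\|\qquad\text{for all $x\in\M$ and $z\in\R^n$ near $\bar x$}.
\]
\end{definition}

Every $C^{r,1}$ map is $r$-calm. The lower derivatives of a $C^r$ map satisfy the same inequality, and the inequality is preserved by sums and products. By the chain rule, $r$-calmness is therefore preserved by $C^{r+1}$ changes of coordinates and by composition of maps that fix $\M$ pointwise.

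\begin{proposition}\label{prop:smooth}
Let $\M$ be $C^{r+1}$, and let $\varphi$ be $r$-calm along $\M$ and fix $\M$ pointwise. Suppose that $Q_{\bar x}\D\varphi(\bar x)Q_{\bar x}$ has spectral radius less than $1$. Then $\Psi$ is a $C^r$ map into $\M$ near $\bar x$. It is $C^\infty$ or analytic if $\M$ and $\varphi$ are. If moreover $P_x\D\varphi(x)=P_x$ for $x\in\M$, then $\|\Psi(z)-\pi(z)\|\le Cd(z)^2$.
\end{proposition}

\begin{proof}
\textbf{Step 1: convergence.}
Take $C^{r+1}$ coordinates $(s,w)$ on $\R^n$ in which $\bar x=0$ and $\M=\{w=0\}$. Write
\[
\varphi(s,w)=\big(s+a(s,w),\,b(s,w)\big),\qquad a(s,0)=0,\quad b(s,0)=0 .
\]
The matrix $\partial_wb(0)$ represents the map induced by $\D\varphi(\bar x)$ on $\R^n/\T_{\bar x}\M$, so its spectral radius is less than $1$. For a suitable inner product in $w$ and some $\lambda\in(0,1)$, we then have $\|\partial_wb\|\le\lambda$ on a compact product of balls. There $\|b\|\le\lambda\|w\|$ and $\|a\|\le C\|w\|$. Hence the iterates $z_k=(s_k,w_k)$ from a smaller neighborhood $U$ stay in this product and converge uniformly, with $\|w_k\|\le\lambda^k\|w_0\|$. The pure $s$-derivatives of $a$ and $b$ vanish at $w=0$. So
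\begin{equation}\label{eq:pure}
\|\partial_s^ia(z_k)\|+\|\partial_s^ib(z_k)\|\le C\lambda^k,\qquad1\le i\le r,
\end{equation}
where calmness is used for $i=r$.

\textbf{Step 2: derivatives.}
Regard $z_k$ as a function of $z_0\in U$. We show by induction on $j\le r$ that $\D^jw_k$ and $\D^j(s_{k+1}-s_k)$ decay geometrically, uniformly on $U$. Suppose this holds for all lower orders with a rate $\mu\in[\lambda,1)$. The lower derivatives of $s_k$ are then bounded. For $e\in\{a,b\}$, the chain rule gives
\[
\D^j(e\circ z_k)=\partial_se(z_k)\,\D^js_k+\partial_we(z_k)\,\D^jw_k+\mathcal R_k .
\]
Each term of $\mathcal R_k$ is a derivative of $e$ of order between $2$ and $j$, applied to lower derivatives of $s_k$ and $w_k$. Either it contains a derivative of $w_k$, or its coefficient is one of those in \eqref{eq:pure}. So $\mathcal R_k=O(\mu^k)$. With $S_k=\|\D^js_k\|$ and $W_k=\|\D^jw_k\|$, we obtain
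\[
W_{k+1}\le\lambda W_k+C\mu^k(1+S_k),\qquad
\|\D^j(s_{k+1}-s_k)\|\le C_0W_k+C\mu^k(1+S_k).
\]
The quantity $Y_k=1+S_k+\frac{C_0}{1-\lambda}W_k$ therefore satisfies $Y_{k+1}\le(1+C\mu^k)Y_k$, and so it is bounded. The two inequalities now bound $W_k$ and $\|\D^j(s_{k+1}-s_k)\|$ by $C(k+1)\mu^k$. This completes the induction, and $\Psi$ is $C^r$.

The set $U$ does not depend on $r$, which settles the $C^\infty$ case. In the analytic case Step 1 applies on a complex neighborhood, where $\Psi$ is a uniform limit of holomorphic maps.

\textbf{Step 3: the drift.}
Let $x=\pi(z)$. Since $\varphi$ is $1$-calm,
\begin{equation}\label{eq:taylor}
\varphi(z)=x+\D\varphi(x)\nu(z)+O(d(z)^2).
\end{equation}
If $P_x\D\varphi(x)=P_x$, Lemma~\ref{lem:proj} gives $\pi(\varphi(z))=\pi(z)+O(d(z)^2)$. Sum this along the orbit, using $d(\varphi^k(z))\le C\lambda^kd(z)$.
\end{proof}

\subsection{Verification for APM, IAPM and NewtonSLRA}

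\begin{lemma}\label{lem:calm}
Let $\M_1,\M_2$ be $C^p$ with $2\le p<\infty$. The projections $\Proj_{\M_i}$ and the linearized projections \eqref{eq:lin} are $(p-1)$-calm along $\M$. At a clean intersection, so is $\varphi_{\rm N}$.
\end{lemma}

\begin{proof}
Put $r=p-1$, and consider a map of the form
\begin{equation}\label{eq:factor}
z\mapsto z-A(z)h(z),\qquad A\in C^r,\quad h\in C^{r+1},\quad h|_\M=0 .
\end{equation}
By the Leibniz rule, $\D^r(Ah)$ is the sum of $(\D^rA)h$ and terms of class $C^1$. The first term vanishes on $\M$ and is $O(d_\M(z))$. So every map \eqref{eq:factor} is $r$-calm.

The linearized projection has this form with $h=H_i$. For the exact projection $z^i=\Proj_{\M_i}(z)$, let
\[
J(z)=\int_0^1\D H_i\big(z^i+t(z-z^i)\big)\,\mathrm dt .
\]
This matrix is $C^r$ in $z$, and $H_i(z)=J(z)(z-z^i)$. Since $z-z^i$ lies in the range of $\D H_i(z^i)^\top$,
\[
z-z^i=\D H_i(z^i)^\top\big(J(z)\D H_i(z^i)^\top\big)^{-1}H_i(z).
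\]
The inverse exists near $\bar x$ because $J(\bar x)=\D H_i(\bar x)$ has full row rank. This gives \eqref{eq:factor} for $\Proj_{\M_i}$. Substituting it in \eqref{eq:newton} gives \eqref{eq:factor} for $\varphi_{\rm N}$, with $h=(H_1,H_2)$.
\end{proof}

\begin{theorem}\label{thm:clean}
Let $\M_1,\M_2$ be $C^p$ manifolds, $p\ge2$, that intersect cleanly at $\bar x$. Let $\varphi$ be either $\varphi_{\rm N}$ or $\phi_1\circ\phi_2$, where each $\phi_i$ is the exact or the linearized projection onto $\M_i$. Then $\psi$ is a $C^{p-1}$ retraction near $(\bar x,0)$ and satisfies \eqref{eq:four}, \eqref{R1} and \eqref{R2}. It is a second-order retraction if $p\ge3$. Moreover, $d(\varphi_{\rm N}(z))\le Cd(z)^2$.
\end{theorem}

\begin{proof}
These maps are $C^{p-1}$ and fix $\M$ pointwise. For finite $p$ they are $(p-1)$-calm by Lemma~\ref{lem:calm}. At $x\in\M$,
\[
\D(\phi_1\circ\phi_2)(x)=P^1_xP^2_x,\qquad\D\varphi_{\rm N}(x)=I-G(x)^\dagger G(x)=P_x .
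\]
In both cases $P_x\D\varphi(x)=P_x$. If $\|P^1_xP^2_xv\|=\|v\|$, then $v\in\T_x\M_1\cap\T_x\M_2=\T_x\M$. So in both cases $\|Q_x\D\varphi(x)Q_x\|<1$. Proposition~\ref{prop:smooth} shows that $\Psi$ is $C^{p-1}$ and that $\Psi-\pi=O(d^2)$. The estimates for $\psi$ follow as in Theorem~\ref{thm:expansion}. The last claim follows from \eqref{eq:taylor}, since $P_{\pi(z)}\nu(z)=0$.
\end{proof}

\begin{remark}
The proof applies to every $(p-1)$-calm map that fixes $\M$ and has derivative $P^1_xP^2_x$ there. For $p=2,3$ this includes the whole IAPM class of \cite{CHH}, where $\varphi$ is assumed to be $C^{1,1}$ or $C^{2,1}$.
\end{remark}

\subsection{\texorpdfstring{$C^\infty$}{Smooth} regularity for tangential intersections of codimension one}

For tangential intersections the derivatives of the iterates are no longer controlled by a geometric series. We use instead a device familiar from the theory of parabolic fixed points \cite{Tak}: solve the invariance equation to high order, and sum the remainder along the orbit.

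\begin{theorem}\label{thm:codim1}
Suppose that $\M_1,\M_2$ have constant contact order $\ell$ at $\bar x$ and that $\dim\M_1=\dim\M+1$. Let $\varphi$ be a $C^\infty$ IAPM with quadratic errors, for example APM. Then $\psi$ is a $C^\infty$ second-order retraction near $(\bar x,0)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:expansion} and Proposition~\ref{prop:contact}, only smoothness remains to be proved. If $\ell=1$, the intersection is clean and $\D\varphi(\bar x)=P^1_{\bar x}P^2_{\bar x}$, so Proposition~\ref{prop:smooth} applies. Let $\ell\ge2$ and $\sigma=2\ell-2$. Since $\Psi=\Psi\circ\varphi$ and $\varphi$ maps into $\M_1$, it suffices to treat $\Psi|_{\M_1}$. We work in the chart \eqref{eq:chart}, where now $w\in\R$.

\textbf{Step 1: the form of the map.}
By \eqref{eq:s1}, \eqref{eq:s3} and \eqref{eq:order}, one step changes $s$ by $O(|w|^{\sigma+2})$ and $w$ by $O(|w|^{\sigma+1})$. By Taylor's theorem,
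\[
\varphi(s,w)=\big(s+w^{\sigma+2}a(s,w),\ w-w^{\sigma+1}b(s,w)\big)
\]
with smooth $a,b$. By \eqref{eq:chart}, $\langle\nu,\Delta\rangle=-w^{\sigma+2}b+O(|w|^{\sigma+3})$. By \eqref{eq:s1} and \eqref{eq:order}, $\langle\nu,\Delta\rangle\le-cw^{\sigma+2}$. Hence $b\ge c>0$ on a compact product neighborhood of $\bar x$. By Proposition~\ref{prop:limit}, the orbits $z_k=(s_k,w_k)$ from a smaller neighborhood $U$ stay in it.

\textbf{Step 2: polynomial bounds.}
If $w_k\ne0$, then $w_{k+1}^{-\sigma}=w_k^{-\sigma}(1-w_k^\sigma b)^{-\sigma}\ge w_k^{-\sigma}+c$. Thus, uniformly on $U$,
\[
|w_k|\le C(k+1)^{-1/\sigma},\qquad\|\D\varphi(z_k)\|\le1+Cw_k^\sigma\le1+\frac K{k+1}
\]
for some $K$. Any product of consecutive Jacobians up to time $k$ therefore has norm $O((k+1)^K)$. The chain rule expresses $\D^jz_{k+1}-\D\varphi(z_k)\D^jz_k$ as a polynomial with bounded coefficients in the lower derivatives of $z_k$. By induction on $j$, there are $C_j,K_j$ with
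\[
\|\D^jz_k\|\le C_j(k+1)^{K_j}\qquad\text{on }U .
\]

\textbf{Step 3: approximate invariants.}
For each $N\ge1$ we construct a smooth map $I_N(s,w)=s+\sum_{i=2}^Nc_i(s)w^i$ such that
\[
I_N\circ\varphi-I_N=w^{N+\sigma+1}e_N(s,w),\qquad e_N\text{ smooth}.
\]
For $N=1$ take $I_1=s$. For $J=c_{N+1}(s)w^{N+1}$, Step 1 gives
\[
J\circ\varphi-J=-(N+1)\,b(s,0)\,c_{N+1}(s)\,w^{N+\sigma+1}+O(|w|^{N+\sigma+2}).
\]
So $I_{N+1}=I_N+J$ has the required property if $c_{N+1}(s)=e_N(s,0)/\big((N+1)b(s,0)\big)$.

\textbf{Step 4: summation.}
Since $w_k\to0$, for every $N$ we have
\[
\lim_{k\to\infty}s_k=\lim_{k\to\infty}I_N(z_k)=I_N(z_0)+\sum_{k\ge0}w_k^{N+\sigma+1}e_N(z_k).
\]
Fix $j$ and let $N>j$. By Step 2 and the chain rule, the derivatives of order at most $j$ of the $k$th term are $O\big((k+1)^{K_j'-(N-j)/\sigma}\big)$, where $K_j'$ does not depend on $N$. For large $N$ the series converges in $C^j(U)$. As $j$ is arbitrary, $\Psi|_{\M_1}$ is $C^\infty$.
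\end{proof}

\begin{remark}
For analytic manifolds with $\dim\M_1=\dim\M+1$, constant contact order is automatic at generic points. Indeed, where $\M$ is analytic, $f\circ\chi=w^ju(s,w)$ with $u$ analytic and $u(\cdot,0)\not\equiv0$. The exponent $j$ is even because $f\ge0$, and the contact order is $j/2$ wherever $u(s,0)\ne0$.
\end{remark}

\section{Sharpness of the results}\label{sec:ex}

In the first three examples, $\M_1=\R^{n-1}\times\{0\}$ is identified with $\R^{n-1}$, and $\M_2$ is the graph of an analytic function $h$. By the optimality condition for $\Proj_{\M_2}$, an APM step $z\mapsto z_+$ in $\M_1$ satisfies
\begin{equation}\label{eq:graph}
z=z_++h(z_+)\nabla h(z_+).
\end{equation}

\begin{example}[An exceptional set is needed]
Let $h(s,w)=s^6-w^3$. Then $\M$ is the parabola $w=s^2$, and $\T_0\M$ is the $s$-axis. If $w=0$ and $s$ is small, \eqref{eq:graph} gives $w_+(1-3h(z_+)w_+)=0$. Hence $w_+=0$ and $s=s_++6s_+^{11}$, so the iterates converge to the origin. Thus $\psi(0,\eta)=0$ for all small $\eta\in\T_0\M$. Condition \eqref{R1} fails, although $\M_1,\M_2$ and $\M$ are all algebraic manifolds.
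\end{example}

\begin{example}[No H\"older exponent is guaranteed in codimension two]
Given $\beta\in(0,1]$, choose $K>2$ with $4/(K+2)<\beta$. On $\R^4=\mathbb C^2$, write $z=(\rho_1e^{i\vartheta},\rho_2e^{i\vartheta'})$ with $\rho_1,\rho_2>0$ and $|\vartheta|,|\vartheta'|<\frac12$. Put
\[
u=\frac{\rho_1+\rho_2-2}{\sqrt2},\qquad v=\frac{\rho_1-\rho_2}{\sqrt2},\qquad h=(u^2-Kv^2)^2+(1+\vartheta)v^4 .
\]
Then $\M=\{u=v=0\}$ is a piece of a torus, $d^2=u^2+v^2$ and $h\asymp d^4$. The contact order is $4$, so Theorem~\ref{thm:expansion} applies at every $x\in\M$. We show that $\psi(x,\cdot)$ is not $\beta$-H\"older on any neighborhood of $0$.

Let $\lambda=h(z_+)$. The two components of \eqref{eq:graph} give
\[
\rho_1e^{i(\vartheta-\vartheta_+)}=\rho_{1,+}+\lambda\,\partial_{\rho_1}h+i\lambda v_+^4/\rho_{1,+},\qquad\rho_2=\rho_{2,+}+\lambda\,\partial_{\rho_2}h,
\]
with derivatives taken at $z_+$. Near $\M$ it follows that
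\begin{gather*}
\vartheta-\vartheta_+\asymp\lambda v_+^4,\qquad v=v_+\big(1-4K\lambda u_+^2+O(\lambda v_+^2)\big),\\
u=u_+\big(1+4\lambda u_+^2+O(\lambda v_+^2)\big)+O(\lambda^2v_+^8).
\end{gather*}
So $\vartheta$ never increases, and it is constant on orbits that start with $v=0$.

Consider the cone $\mathcal K=\{0<v\le\varepsilon u\}$. If $z\in\mathcal K$ is near $\M$, then $\|z_+-z\|\le h(z)=O(u^4)$, and so $0<v_+\le2\varepsilon u_+$. Let $\tau=4\lambda u_+^2$. For a small fixed $\varepsilon$, both $\log(u/u_+)$ and $K^{-1}\log(v_+/v)$ lie in $[\frac23\tau,\frac43\tau]$. Hence a step from $\mathcal K$ increases $v$ and does not decrease $vu^{K/2}$. For $W=v^4/u^2$, such a step also satisfies
\[
W_+-W\le W_+\log(W_+/W)\le C\tau W_+=4C\lambda v_+^4\le C'(\vartheta-\vartheta_+).
\]
Since $v_k\to0$, an orbit that starts in $\mathcal K$ leaves it at a first time $N$, and $v_N>\varepsilon u_N>0$. Then $v_0u_0^{K/2}\le\varepsilon^{-K/2}v_N^{1+K/2}$ and $W_N\ge\varepsilon^2v_N^2$. The limiting angle $\vartheta_\infty$ therefore satisfies
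\begin{equation}\label{eq:drift}
\vartheta_0-\vartheta_\infty\ge c(W_N-W_0)\ge c\,\big(v_0u_0^{K/2}\big)^{4/(K+2)}-Cv_0^4/u_0^2 .
\end{equation}

Now let $x=(\zeta_1,\zeta_2)\in\M$, fix any small $t>0$, and take $\eta_\xi=(i(t+\xi)\zeta_1,\,it\zeta_2)\in\T_x\M$. As $\xi\downarrow0$, the point $x+\eta_\xi$ has $v_0\asymp\xi$ and $u_0\asymp1$, with constants depending on $t$. Its angle $\vartheta_0$ differs by $O(\xi)$ from that of $x+\eta_0$, whose orbit has constant angle. So \eqref{eq:drift} gives
\[
\|\psi(x,\eta_\xi)-\psi(x,\eta_0)\|\ge c\,\xi^{4/(K+2)}
\]
for small $\xi$, whereas $\|\eta_\xi-\eta_0\|=\xi$.
\end{example}

\begin{example}[Quadratic errors are needed]
Let $1<\gamma<2$, and choose an integer $\ell$ with $\ell\gamma\le2\ell-2$. On $\R^2\setminus\{0\}$, let $h=w^\ell$ with $w=\|z\|-1$, so that $\M$ is the unit circle. Let $\phi_1=\Proj_{\M_1}$. Let $\phi_2(z)$ be $\Proj_{\M_2}(z)$ rotated about the vertical axis through the angle $d_{\M_2}(z)^\gamma$. The projection error is $O(d_{\M_2}^\gamma)$. From $x+\eta$ with $\eta\ne0$ we get $w_k=w_{k+1}+\ell w_{k+1}^{2\ell-1}$, and hence $w_k\asymp k^{-1/(2\ell-2)}$ as $k\to\infty$. The rotation angles are comparable to $w_k^{\ell\gamma}$. They tend to $0$ and have infinite sum, so the iterates do not converge. Thus the exponent $2$ in the first bound of \eqref{eq:inexact} cannot be lowered.
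\end{example}

\begin{example}[The class $C^{p-1}$ is optimal]
Let $\M_1=\R^2$, and let $\M_2=\M$ be the graph of a $C^p$ function $h$ with $h(0)=h'(0)=0$, $h''>0$ and $h^{(p)}$ nowhere differentiable. Then $\psi(0,(t,0))=(s,h(s))$, where $t=s+h(s)h'(s)$. If $\psi(0,\cdot)$ were $C^p$ near $0$, then $t$ would be a $C^p$ function of $s$. So $h'=(t-s)/h$ would be $C^p$ for small $s\ne0$, a contradiction. The regularity in Theorem~\ref{thm:clean} therefore cannot be raised to $C^p$, even at a fixed base point.
\end{example}

\section{Conclusion}

The accuracy and the smoothness of the limiting map depend on different hypotheses. Fourth-order agreement with the projection retraction needs no linear convergence, and it holds at generic points of every intersection of subanalytic $C^2$ manifolds. Smoothness holds at clean intersections, in the optimal class $C^{p-1}$, and at constant-order tangential intersections of codimension one. It can fail in codimension two, even for analytic manifolds.

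\end{document}
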